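# Recovering Hidden Context: Anonymous Pairwise Comparisons Determine Utility Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) uses isolated comparisons, each made under a hidden context such as the annotator's identity. Siththaranjan, Laidlaw and Hadfield-Menell showed that standard reward learning reduces these data to the Borda count. They asked when the distribution of utilities behind this average can be recovered. We prove that it can be recovered for almost every smooth model whose context has dimension at least two less than that of the alternatives, provided that utilities have no critical points and indifference sets are connected. Neither the form of the utility function nor the distribution of contexts needs to be known. Pairwise probabilities determine the distribution of each alternative's normalized utility and the choice probabilities from every menu. Uniqueness holds even against competing explanations with infinite-dimensional context. The joint distribution of complete rankings need not be determined, but two comparisons per context determine it. We deduce that a modified form of distributional preference learning is consistent, and give conditions under which it converges at a polynomial rate.

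## 1 Introduction

A preference dataset records which of two responses was chosen. It rarely records who chose, or with what goal. Siththaranjan et al. (2024) call this missing information *hidden context*. They prove that the usual Bradley–Terry estimator orders responses by Borda count, which is their average rank across contexts. An average can conceal what a designer most needs to know.

**Example 1.1.** A medical assistant can explain a diagnosis in two ways, and each wins half of its comparisons against other responses. Every user finds the first explanation mediocre. Half of the users find the second ideal, and the rest find it the worst one possible. A cautious designer wants to tell these cases apart, but has only one anonymous comparison from each user.

Siththaranjan et al. propose *distributional preference learning* (DPL), which fits a distribution of utilities to each response. They leave open when such distributions can be estimated accurately. Most subsequent theory either shows that anonymous pairs are insufficient or assumes a particular form for the utilities.

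We show that anonymous pairs typically suffice when responses vary continuously and have more dimensions than the context. Comparisons between nearby responses reveal the directions in which different contexts would like a response to move. Because the context is low-dimensional, these directions fill only a thin subset of the sphere. Every utility function in any competing explanation must therefore solve a first-order differential equation. We then find a statistic of the data that measures how much the *curvature* of indifference surfaces varies among utilities with the same direction. This variance is zero in the true population, so it is zero in every competitor. Together, the two constraints force the competitor's indifference surfaces to be the true ones.

Section 2 gives the model, Section 3 the identification results, and Section 4 the estimator. Our contributions are as follows:

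1. we prove that pairwise probabilities generically determine utility distributions and all menu choice probabilities, with no parametric assumption (Theorem 3.1);
2. we show that they need not determine the distribution of complete rankings, and that a second comparison per context does (Proposition 3.6);
3. we give a consistent version of DPL and a polynomial convergence rate (Theorems 4.1 and 4.2).

## 2 Setting and Related Work

The alternatives form a connected open set $\mathcal A\subseteq\mathbb R^n$, such as a region of an embedding space. A *population* $Q$ is a probability distribution over utility functions $v:\mathcal A\to\mathbb R$. Each comparison uses a fresh $v\sim Q$, as in the model of Siththaranjan et al. Unlimited data therefore reveal only

$$p_Q(a,b)=Q\{v(a)>v(b)\}+\tfrac12Q\{v(a)=v(b)\}.$$

Give $C^\infty(\mathcal A)$ the topology of locally uniform convergence of all derivatives. A class $\mathcal V\subset C^\infty(\mathcal A)$ is *admissible* if it is compact and each member has a nowhere vanishing gradient and connected level sets. A population is *regular* if it is supported on an admissible class. Such a class may be infinite-dimensional. On a small enough ball, the connectedness requirement holds automatically (Appendix A.7).

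Comparisons are unchanged by increasing transformations of $v$, so a utility distribution needs a normalization. Fix a reference distribution $\rho$ with a density on $\mathcal A$, and set

$$R_v(a)=\rho\{b:v(b)<v(a)\}.$$

Let $\mathcal D_Q(a)$ be the distribution of $R_v(a)$ for $v\sim Q$. Its mean is the Borda count of $a$ against $\rho$ (compare Proposition 3.5 of Siththaranjan et al.). We want to recover the whole distribution.

### 2.1 Hidden Context

The true population has a context $z$ drawn from an arbitrary distribution $\mu$ on a compact set $\mathcal Z\subset\mathbb R^d$, where $d\ge1$. The utility $u(a,z)$ is smooth on $\mathcal A\times\mathcal Z^+$ for an open set $\mathcal Z^+\supset\mathcal Z$. We write $u_z=u(\cdot,z)$ and let $P$ be the distribution of $u_z$. We call $u$ *regular* if $\{u_z:z\in\mathcal Z\}$ is admissible. The learner knows none of $u$, $\mu$ and $d$.

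### 2.2 Related Work

Shirali et al. (2025), Chidambaram et al. (2025) and Gölz et al. (2025) establish limits on learning from heterogeneous, anonymous comparisons. Halpern et al. (2024) show that, in the worst case, even rankings of every proper subset of the candidates do not determine a plurality winner. Cherapanamjeri et al. (2025) show that correlated Gaussian utilities are identified by triples but not by pairs. Poddar et al. (2024) fit latent-variable reward models using several labels per user.

The closest positive results concern utilities that are linear in known features. Ichimura and Thompson (1998) and Gautier and Kitamura (2013) identify the coefficient distribution from binary choices under a hemisphere condition. Ge et al. (2026) identify it without that condition from two comparisons per voter. The first step of our proof applies this line of argument to gradients. The remaining steps are needed because neither the true utilities nor their competitors are assumed linear.

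We also borrow several mathematical ideas. Genericity under polynomial perturbation follows Sauer et al. (1991), and our use of almost-everywhere injectivity follows Barański et al. (2020). The variance argument is in the spirit of Hopf (1948) and of compensated compactness (Tartar, 1979). On finite sets, the link between choice probabilities and contour sets goes back to Falmagne (1978), and Fishburn (1998) shows that these do not determine the distribution of rankings.

## 3 Theoretical Analysis

Say that *pairs determine the contour sets* of $P$ if the following holds. For every regular population $Q$ with $p_Q=p_P$ almost everywhere, and for every $a\in\mathcal A$, there is a coupling of $v\sim Q$ and $z\sim\mu$ under which, almost surely,

$$\operatorname{sgn}\big(v(b)-v(a)\big)=\operatorname{sgn}\big(u(b,z)-u(a,z)\big)\quad\text{for all }b\in\mathcal A.\tag{1}$$

In words, the random set of alternatives preferred to $a$ has the same distribution in both populations.

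**Theorem 3.1.** *Let $d\le n-2$. Fix any smooth $u_0$ and any $\mu$. For Lebesgue-almost every polynomial $\theta(a,z)$ of degree at most $d^2+8$, if $u=u_0+\theta$ is regular, then pairs determine the contour sets of $P$.*

The polynomial only gives meaning to "almost every" and may be arbitrarily small. All proofs are in Appendix A.

### 3.1 Conditions for identification

Theorem 3.1 follows from explicit conditions on $u$. Throughout, $\nabla$ and $D^2$ act on the alternative, and $\partial_z$ acts on the context. For a utility $v$, define

$$\nu_v=\frac{\nabla v}{|\nabla v|},\qquad j_v=\Big(\nu_v,\ \frac{\Pi\,D^2v\,\Pi}{|\nabla v|}\Big),$$

where $\Pi$ projects onto $\nu_v^\perp$. Thus $j_v(a)$ records the normal and the curvature of the indifference surface through $a$. We write $\nu_z$ and $j_z$ when $v=u_z$.

Let $M=\partial_z\nabla u$, an $n\times d$ matrix, and $K=\partial_z^2u$, a symmetric $d\times d$ matrix. A point $(a,z)$ has *full rank* if $\nabla u$ and the columns of $M$ are linearly independent there.

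**Definition 3.2.** A point $(a,z)\in\mathcal A\times\mathcal Z$ is *nondegenerate* if it satisfies the following conditions.

- **(N1)** It has full rank, and $\nu_{z'}(a)\ne\pm\nu_z(a)$ for all $z'\in\mathcal Z\setminus\{z\}$.
- **(N2)** Let $\Lambda=\{b:u(b,z)=u(a,z),\ \partial_zu(b,z)=\partial_zu(a,z)\}$. The only symmetric matrix $S$ satisfying
$$\det\big(I-(K(b,z)-K(a,z))S\big)=1\quad\text{for all }b\in\Lambda\text{ near }a$$
is $S=0$.
- **(N3)** Call $b$ *distinguishing* if $(b,z)$ has full rank and $j_{z'}(b)\ne j_z(b)$ for all $z'\in\mathcal Z\setminus\{z\}$. The distinguishing points of $\Gamma=\{b:u(b,z)=u(a,z)\}$ form a connected dense subset of $\Gamma$.

Conditions (N1) and (N3) say that different contexts have locally different preferences. Condition (N2) says that context acts nonlinearly enough. For instance, it holds when the point is *free*, meaning that the vectors $\nabla u$, $\partial_{z_i}\nabla u$ and $\partial_{z_i}\partial_{z_j}\nabla u$ for $i\le j$ are linearly independent.

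**Theorem 3.3.** *If $u$ is regular and $(\mathrm{Leb}\times\mu)$-almost every point is nondegenerate, then pairs determine the contour sets of $P$.*

**Proposition 3.4.** *In the setting of Theorem 3.1, the hypothesis of Theorem 3.3 holds for almost every $\theta$ for which $u$ is regular.*

For a concrete instance, take $u(a,z)=a_1\cos z+a_2\sin z+a_3$ on a ball in $\mathbb R^3$, with $\mathcal Z=[0,\pi]$. Every point is free and nondegenerate. This remains true after any smooth perturbation with small enough $C^3$ norm on a slightly larger domain.

### 3.2 Connections to social choice theory

Both $R_v(a)$ and the event that $a$ is best in a menu depend only on the signs in (1). This gives the following consequence.

**Corollary 3.5.** *Under the hypothesis of Theorem 3.3, let $Q$ be regular with $p_Q=p_P$ almost everywhere. Then $\mathcal D_Q(a)=\mathcal D_P(a)$ for every $a$ and every reference distribution. Moreover, each alternative has the same probability under $P$ and $Q$ of being the strict favorite in any finite menu.*

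The data that ordinary RLHF reduces to a Borda count therefore also determine plurality scores, all other positional scores, and the lower quantiles used for risk-averse optimization.

**Negative results.** Some nondegeneracy is necessary. For linear utilities, every centrally symmetric coefficient distribution gives $p\equiv\frac12$, although the distributions $\mathcal D(a)$ differ. Even for nondegenerate models, the coupling in (1) must be allowed to depend on $a$.

**Proposition 3.6.** *Assume the hypothesis of Theorem 3.3.*

*(a) Suppose that $\partial_zu$ is bounded on $\mathcal A\times\mathcal Z$ and that $\mu$ has a smooth positive density on some open ball. Then some regular $Q$ has $p_Q=p_P$ but induces a different distribution of preference orders.*

*(b) Suppose that a regular $Q$ agrees with $P$ on the joint outcome of every two comparisons made under one context. Then it induces the same distribution of preference orders.*

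## 4 Distributional Preference Learning with Shared Context

The original DPL likelihood draws the utilities of the two alternatives independently. This cannot reproduce the local behavior that our proof uses. For example, a Gaussian model with continuous mean and continuous positive variance predicts that nearby alternatives nearly tie. Under a shared context, one of them can win unanimously.

We instead draw one utility *function* per comparison. Let $\mathcal V$ be an admissible class containing every $u_z$. Given independent observations $(a_i,b_i,y_i)$ with $y_i\sim\mathrm{Bernoulli}(p_P(a_i,b_i))$, let $\hat Q_N$ minimize

$$\frac1N\sum_{i=1}^N\big(y_i-p_Q(a_i,b_i)\big)^2$$

to within $1/N$ over all distributions $Q$ on $\mathcal V$. The estimator places no restriction on the dimension of the context. Below, $W_1$ is the Wasserstein distance.

**Theorem 4.1.** *Assume the hypothesis of Theorem 3.3, and draw pairs from a positive density on $\mathcal A\times\mathcal A$. Then for every $a$,*

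$$\mathbb E\,W_1\big(\mathcal D_{\hat Q_N}(a),\mathcal D_P(a)\big)\to0.$$

Uniform nondegeneracy gives a rate.

**Theorem 4.2.** *Let $B$ and $B'$ be closed balls with $B\subset\operatorname{int}B'$ and $B'\subset\mathcal A$. Draw pairs uniformly from $B'\times B'$, and let $\rho$ have a bounded density supported on $B$. Suppose that:*

1. *every point of $B\times\mathcal Z$ is free and satisfies (N1);*
2. *for some $L$ and every $v\in\mathcal V$, any two points of $B$ with equal utility are joined, within $B$ and their level set, by a path of length at most $L$.*

*Then there is $c=c(n)>0$ such that, for every $a\in\operatorname{int}B$,*

$$\mathbb E\,W_1\big(\mathcal D_{\hat Q_N}(a),\mathcal D_P(a)\big)=O(N^{-c}).$$

## 5 Conclusion

For generic smooth preferences with low-dimensional hidden context, ordinary anonymous comparisons contain the utility distributions that DPL aims to estimate. Recovering them requires no annotator identifiers and no parametric utility model.

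Our results have limits. They treat choices as deterministic given the context, so they do not cover additional Bradley–Terry noise. They exclude critical points and disconnected indifference sets. Condition (N2) fails when $u$ is exactly affine in $z$. We do not know whether generic models with $d\ge n-1$ are identified. Finally, we have not optimized the exponent in Theorem 4.2, and we make no claim that the estimator is computationally efficient.

## References

- K. Barański, Y. Gutman and A. Śpiewak (2020). A probabilistic Takens theorem. *Nonlinearity* 33.
- Y. Cherapanamjeri, C. Daskalakis, G. Farina and S. Mohammadpour (2025). Learning correlated reward models: Statistical barriers and opportunities. arXiv:2510.15839.
- K. Chidambaram, K. V. Seetharaman and V. Syrgkanis (2025). Direct preference optimization with unobserved preference heterogeneity: The necessity of ternary preferences. Preprint.
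- J.-C. Falmagne (1978). A representation theorem for finite random scale systems. *Journal of Mathematical Psychology* 18.
- P. Fishburn (1998). Stochastic utility. In *Handbook of Utility Theory*, vol. 1.
- E. Gautier and Y. Kitamura (2013). Nonparametric estimation in random coefficients binary choice models. *Econometrica* 81.
- L. Ge, D. Halpern, G. Kehne and Y. Vorobeychik (2026). Linear social choice with few queries: A moment-based approach. arXiv:2603.19510.
- P. Gölz, N. Haghtalab and K. Yang (2025). Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749.
- V. Guillemin and A. Pollack (1974). *Differential Topology*. Prentice-Hall.
- D. Halpern, S. Hossain and J. Tucker-Foltz (2024). Computing voting rules with elicited incomplete votes. arXiv:2402.11104.
- E. Hopf (1948). Closed surfaces without conjugate points. *PNAS* 34.
- H. Ichimura and T. S. Thompson (1998). Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. *Journal of Econometrics* 86.
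- S. Poddar, Y. Wan, H. Ivison, A. Gupta and N. Jaques (2024). Personalizing reinforcement learning from human feedback with variational preference learning. *NeurIPS*.
- T. Sauer, J. Yorke and M. Casdagli (1991). Embedology. *Journal of Statistical Physics* 65.
- A. Shirali et al. (2025). Direct alignment with heterogeneous preferences. Preprint.
- A. Siththaranjan, C. Laidlaw and D. Hadfield-Menell (2024). Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*. arXiv:2312.08358.
- L. Tartar (1979). Compensated compactness and applications to partial differential equations. In *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium*, vol. IV.

# Appendix

## A Proofs

We place $P$ and $Q$ on a common admissible class $\mathcal V$. On compact sets, its members have uniformly bounded derivatives of each order, and their gradients are uniformly bounded away from zero. Differentiation therefore commutes with expectation.

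For a function of $(a,w)\in\mathcal A\times(\mathbb R^n\setminus\{0\})$, subscripts denote partial derivatives in $a$ and superscripts denote partial derivatives in $w$. Repeated indices are summed. *Degree $k$* means smooth and positively homogeneous of degree $k$ in $w$. We write $H=D^2v$.

### A.1 Two statistics of the comparison data

**Lemma A.1.** *Let $B,B'\subset\mathcal A$ be compact with $B\subset\operatorname{int}B'$, and put $\delta=\int_{B'\times B'}|p_P-p_Q|$. Let $F$ and $G$ be odd in $w$ and have degrees $0$ and $2$, respectively. Then the functions*

$$(\mathbb E_Q-\mathbb E_P)\,F(a,\nabla v)\qquad\text{and}\qquad(\mathbb E_Q-\mathbb E_P)\,G^{ijkl}(a,\nabla v)H_{ij}H_{kl}$$

*have $L^1(B)$ norm at most $C\delta^{1/(n+3)}$. Here $C$ is a constant depending on $\mathcal V,B,B'$, times the $C^m$ norm of $F$ or $G$ on $B\times\mathbb S^{n-1}$, for some $m=m(n)$.*

*Proof.* Fix $a$. We first find $\phi_F,\phi_G\in C_c^\infty(\mathbb R^n)$ such that

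$$F(w)=\int\operatorname{sgn}(w\cdot\xi)\,\phi_F(\xi)\,d\xi,\qquad G(w)=\frac14\int(w\cdot\xi)|w\cdot\xi|\,\phi_G(\xi)\,d\xi.\tag{2}$$

Let $\psi$ be $F$ or $G$ times a nonnegative, nonzero radial bump supported on an annulus. Fourier inversion gives $\psi(w)=\int\sin(w\cdot\xi)\phi_0(\xi)\,d\xi$ for a Schwartz function $\phi_0$, and $\int\xi\phi_0=\nabla\psi(0)=0$. In the first case, $\int_0^\infty\psi(rw)r^{-1}dr$ is a positive multiple of $F(w)$. In the second, $\int_0^\infty\psi(rw)r^{-3}dr$ is a positive multiple of $G(w)$. The identities

$$\int_0^\infty\frac{\sin rx}{r}\,dr=\frac\pi2\operatorname{sgn}x,\qquad\int_0^\infty\frac{rx-\sin rx}{r^3}\,dr=\frac\pi4x|x|$$

now give (2) with a multiple of $\phi_0$. The kernels in (2) are homogeneous in $\xi$, so we may replace this multiple by a smooth function on a fixed annulus with the same relevant radial moment in each direction. The $C^3$ norm of the result is bounded by a constant times a fixed $C^m$ norm of $F$ or $G$.

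Next, rescale $v$ so that $w=\nabla v(a)$ has unit length. Use orthogonal coordinates $\xi=(x,y)$ with $y=w\cdot\xi$. Suppose that $g_t(\xi)=y+tq_1(\xi)+t^2q_2(\xi)+O(t^3)$ is smooth in $(t,\xi)$. For small $t$, its zero set near the support of $\phi$ is the graph

$$y=-tq_1+t^2(q_1\partial_yq_1-q_2)+O(t^3),$$

with the right side evaluated at $(x,0)$. Integrating $\phi$ between this graph and $y=0$ gives

$$\int\phi\operatorname{sgn}g_t=\int\phi\operatorname{sgn}y+2t\int_{y=0}q_1\phi+t^2\int_{y=0}\big[2q_2\phi-\partial_y(q_1^2\phi)\big]+O(t^3).\tag{3}$$

Let $J_+,J_-,J_0$ be the integrals of $\phi(\xi)$ against the signs of, respectively,

$$v(a+t\xi)-v(a),\qquad v(a)-v(a-t\xi),\qquad v(a+t\xi)-v(a-t\xi).$$

After division by $t$, $t$ and $2t$, these differences have the same $q_2$. Their $q_1$ terms are $\frac12\xi^\top H\xi$, $-\frac12\xi^\top H\xi$ and $0$. For $\phi=\phi_F$, we get $J_+=F(w)+O(t)$. For $\phi=\phi_G$, we get

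$$J_++J_--2J_0=-\frac{t^2}2\int_{y=0}\partial_y\big((\xi^\top H\xi)^2\phi\big)+O(t^3).$$

By (2), $G^{ij}(w)=\frac12\int\operatorname{sgn}(w\cdot\xi)\xi_i\xi_j\phi$. Applying (3) to $g_t=(w+te)\cdot\xi$ and polarizing in $e$ gives $G^{ijkl}(w)=-\int_{y=0}\partial_y(\xi_i\xi_j\xi_k\xi_l\phi)$. Hence

$$J_++J_--2J_0=\tfrac12t^2\,G^{ijkl}(\nabla v)H_{ij}H_{kl}+O(t^3).$$

The left side and the main term are unchanged by rescaling $v$. The error is uniform over $v\in\mathcal V$ and $a\in B$.

The expectation of each $J$ is an integral of $2p-1$. By a change of variables, its values under $P$ and $Q$ differ in $L^1(B)$ by $O(t^{-n}\delta)$. Both norms in the lemma are therefore $O(t+t^{-n-2}\delta)$. Take $t=\delta^{1/(n+3)}$ for small $\delta>0$, and let $t\to0$ if $\delta=0$. For larger $\delta$, the claim follows from boundedness. ∎

### A.2 Proof of Theorem 3.3

Let $p_Q=p_P$ almost everywhere. The two functions in Lemma A.1 are continuous, so they vanish at every $a$.

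**Step 1: the directions agree.** Let $\pi^P_a$ and $\pi^Q_a$ be the distributions of $\nu_v(a)$. They integrate odd functions equally, so for all Borel sets $E$,

$$\pi^P_a(E)-\pi^P_a(-E)=\pi^Q_a(E)-\pi^Q_a(-E).$$

For almost every $a$, (N1) gives a set $E$ with $\pi^P_a(E)=1$ and $\pi^P_a(-E)=0$. The same must then hold for $\pi^Q_a$. Applying the identity to subsets of $E$ yields $\pi^P_a=\pi^Q_a$. By continuity, this holds for every $a$.

The set $\mathcal C=\{(a,\nu_z(a)):a\in\mathcal A,\ z\in\mathcal Z\}$ is closed in $\mathcal A\times\mathbb S^{n-1}$. Using a countable dense set of alternatives, we conclude that $Q$-almost surely, $(a,\nu_v(a))\in\mathcal C$ for all $a$.

**Step 2: a variance identity.** Fix $(a_0,z_0)$ satisfying (N1). By full rank, the map $(a,z)\mapsto(a,\nu_z(a))$ embeds a neighborhood of this point in $\mathcal A\times\mathcal Z^+$ as a submanifold $\mathcal S$ of codimension $n-1-d$. By (N1) and compactness of $\mathcal Z$, the point $(a_0,\nu_{z_0}(a_0))$ has a neighborhood $\mathcal U$ such that:

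- $\mathcal S\cap\mathcal U$ is a coordinate slice;
- all points of $\mathcal C\cap\mathcal U$ arise only from the embedded neighborhood;
- the reflection of $\mathcal U$ under $\nu\mapsto-\nu$ misses $\mathcal C$.

Let $f$ have degree $1$, with its restriction to $|w|=1$ compactly supported in $\mathcal U$ and zero on $\mathcal S$. From now on, evaluate functions at $(a,\nabla v(a))$ and write $D_i$ for the total derivative in $a_i$. Under both populations, $f\equiv0$. Differentiating gives

$$f^lH_{lk}=-f_k.\tag{4}$$

Define

$$\tau=f^{ij}H_{ij},\quad\sigma=f^{ik}H_{kl}f^{lj}H_{ji},\quad\kappa=f_i^jf^{il}H_{lj},\quad\omega=f_jf^{jkl}H_{kl}.$$

Call a quantity *known* if its expectations under $P$ and $Q$ agree at every $a$. By Step 1, functions of degree $0$ are known, and hence so are their total derivatives. We show that $\tau^2$ is known.

For $h$ of degree $0$, equation (4) gives $f^iD_ih=f^ih_i-h^jf_j$, which again has degree $0$. Also $D_if^i=f^i_i+\tau$. Expanding $D_i(hf^i)$ therefore shows that

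$$h\tau\text{ is known for every }h\text{ of degree }0.\tag{5}$$

Apply Lemma A.1 to $G(a,w)=f(a,w)^2-f(a,-w)^2$. The second term vanishes near $\mathcal C$. Using $f=0$ and (4),

$$G^{ijkl}H_{ij}H_{kl}=2\tau^2+4\sigma+8f^iH_{ij}f^{jkl}H_{kl}=2\tau^2+4\sigma-8\omega.$$

Hence

$$\tau^2+2\sigma-4\omega\text{ is known.}\tag{6}$$

The product rule gives the divergence identity

$$(D_if^i)^2-(D_if^j)(D_jf^i)=D_iD_j(f^if^j)-2D_i(f^jD_jf^i).$$

Its right side is known, because $f^if^j$ and $f^jD_jf^i$ equal functions of degree $0$. Since $D_if^j=f^j_i+f^{jk}H_{ki}$, its left side equals $(f^i_i+\tau)^2-f^j_if^i_j-2\kappa-\sigma$. Together with (5), this shows that

$$\tau^2-\sigma-2\kappa\text{ is known.}\tag{7}$$

Finally, $f_jf^{jl}$ has degree $0$, and $D_l(f_jf^{jl})$ equals $\kappa+\omega$ plus a function of degree $0$. Hence

$$\kappa+\omega\text{ is known.}\tag{8}$$

Adding (6), twice (7) and four times (8) shows that $3\tau^2$ is known.

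Under $P$, a point of $\mathcal C\cap\mathcal U$ determines the context smoothly. Thus $\tau=h_0(a,\nabla v)$ under $P$ for some $h_0$ of degree $0$, obtained by extending $f^{ij}(a,\nabla u)\,\partial_i\partial_ju$ from $\mathcal S$. The quantities $\tau^2$, $h_0\tau$ and $h_0^2$ are all known, so

$$\mathbb E_Q(\tau-h_0)^2=\mathbb E_P(\tau-h_0)^2=0.\tag{9}$$

By continuity, $Q$-almost surely, $\tau=h_0$ for all $a$.

We apply this to the $n-1-d$ coordinates defining the slice, each multiplied by a cutoff and by $|w|$. The manifold $\mathcal S$ projects submersively onto $\mathcal A$. So at points of $\mathcal S$ near the base point, the $w$-gradients of these functions are independent and span

$$T_0=\{\xi:\xi\cdot\nabla u=0,\ M^\top\xi=0\}.$$

Countably many such neighborhoods cover all points satisfying (N1). We may thus assume $\tau=h_0$ for all the chosen functions simultaneously.

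**Step 3: the curvatures agree.** We start with a local calculation. Suppose that $\nabla v(a)=\lambda(a)\nabla u(a,\zeta(a))$ on an open set, where $\lambda>0$ and $\zeta$ are smooth and $(a,\zeta(a))$ has full rank. Then

$$H=\nabla u\,\nabla\lambda^\top+\lambda\,(D^2u+M\,D\zeta).\tag{10}$$

Let $T=(\nabla u)^\perp$. By (10), the form $(M^\top\xi)\cdot(D\zeta\,\xi')$ is symmetric in $\xi,\xi'\in T$. The map $M^\top:T\to\mathbb R^d$ is onto with kernel $T_0$, so $D\zeta$ vanishes on $T_0$. Consequently,

$$D\zeta=S\,M^\top\ \text{ on }T\tag{11}$$

for a symmetric matrix $S=S(a)$. Moreover, $j_v(a)=j_{\zeta(a)}(a)$ if and only if $S(a)=0$.

Now suppose that $\nu_v(a)=\nu_z(a)$ for a nondegenerate $(a,z)$. By Step 1 and the embedding in Step 2, the calculation applies near $a$, with $\zeta(a)=z$. For each chosen $f$, let $X$ and $W$ be its gradient and Hessian in $w$ at $w=\nabla u$. Homogeneity gives $W\nabla u=0$. Differentiating $f(a,\nabla u(a,z))=0$ twice in $z$ gives $M^\top WM=-\partial_XK$, where $\partial_X$ is the derivative in $a$ along $X$. Therefore (10) and (11) give

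$$0=\tau-h_0=\operatorname{tr}(WMSM^\top)=-\operatorname{tr}(S\,\partial_XK).$$

The vectors $X$ span $T_0$. So at every point near $a$,

$$\operatorname{tr}(S\,\partial_XK)=0\quad\text{for all }X\in T_0.\tag{12}$$

On the level set of $v$ through $a$, consider the map

$$\Psi(b)=\big(\zeta(b),\ \partial_zu(b,\zeta(b))\big).$$

Its differential sends $\xi$ to $(Sy,\ y+KSy)$, where $y=M^\top\xi$. It has constant rank $d$ and kernel $T_0$. By the constant rank theorem, the local fiber through $a$ is a connected manifold of dimension $n-1-d$, and the image of $D\Psi$ is the same at all its points.

On this fiber, $\zeta=z$ and $\partial_zu$ is constant. So is $u_z$, since the fiber is tangent to $T$. The fiber thus lies in the set $\Lambda$ of (N2). By dimension, it is a neighborhood of $a$ in $\Lambda$.

For $b$ in the fiber, put $\Delta(b)=K(b,z)-K(a,z)$. Every vector $(r,r')$ in the image of $D\Psi(b)$ satisfies $r=S(b)(r'-K(b,z)r)$. Substituting the vectors in the image of $D\Psi(a)$ gives

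$$S(b)\big(I-\Delta(b)S(a)\big)=S(a).$$

Hence, for $X$ tangent to the fiber and $b$ near $a$, equation (12) gives

$$\partial_X\log\det\big(I-\Delta(b)S(a)\big)=-\operatorname{tr}\big(S(b)\,\partial_XK(b,z)\big)=0.$$

The determinant is identically $1$, and (N2) yields $S(a)=0$. Thus $j_v(a)=j_z(a)$.

By Step 1 and Fubini's theorem, this argument applies at almost every $a$ for $Q$-almost every $v$. Continuity and compactness of $\mathcal Z$ then give, $Q$-almost surely,

$$j_v(b)\in\{j_z(b):z\in\mathcal Z\}\quad\text{for every }b\in\mathcal A.\tag{13}$$

**Step 4: the contour sets agree.** Fix $a$ such that $(a,z)$ is nondegenerate for $\mu$-almost every $z$. For $v\sim Q$, let $z$ be the context with $\nu_z(a)=\nu_v(a)$. By Step 1, it is almost surely unique and has distribution $\mu$.

Let $\Gamma$ be as in (N3), and let $\Gamma^*$ be its set of distinguishing points. Define

$$E=\{b\in\Gamma^*:v(b)=v(a),\ j_v(b)=j_z(b)\}.$$

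This set contains $a$ and is closed in $\Gamma^*$. We show that it is also open.

Take $b\in E$. For $b'$ near $b$, (13) provides a context $\zeta(b')$ with $j_v(b')=j_{\zeta(b')}(b')$. Because $b$ is distinguishing and $\mathcal Z$ is compact, every such context is close to $z$. Full rank then makes $\zeta$ unique and smooth. The curvatures agree, so $S=0$ in (11), and $\zeta$ is locally constant on the level set of $v$ through $b$. That level set is therefore tangent to $(\nabla u_z)^\perp$ and coincides with $\Gamma$ near $b$. This proves openness.

By (N3), $E=\Gamma^*$. By density, $v=v(a)$ and $\nu_v=\nu_z$ on all of $\Gamma$. The hypersurface $\Gamma$ is then open and closed in the connected hypersurface $\{v=v(a)\}$, so the two are equal.

The product $(v-v(a))(u_z-u_z(a))$ is nonzero off $\Gamma$. It is positive at such points near $\Gamma$, since the normals agree. Every component of $\mathcal A\setminus\Gamma$ has a boundary point in $\Gamma$, so the product is positive on each component. This proves (1) for almost every $a$.

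For arbitrary $a$, choose such points $a_k\to a$ and take a weak limit point of their couplings on the compact space $\mathcal V\times\mathcal Z$. The condition

$$(v(b)-v(a))\,(u(b,z)-u(a,z))\ge0\quad\text{for all }b$$

is closed in $(a,v,z)$, so it holds almost surely in the limit. Neither function has a local extremum, so this condition implies (1). ∎

### A.3 Proof of Proposition 3.4 and Theorem 3.1

We use the parametric transversality theorem (Guillemin and Pollack, 1974) in the following form. Let $\Phi(y,\theta)$ be smooth and, for each $y$, affine and surjective in $\theta$. Let $y$ range over an $m$-manifold, and let $R$ be a submanifold of the target with codimension $c$. Then for almost every $\theta$, the map $\Phi(\cdot,\theta)$ is transverse to $R$. In particular, the preimage of $R$ is a manifold of dimension $m-c$, and is empty if $c>m$.

Polynomials of degree at most $8$ realize arbitrary derivatives up to order two at three distinct points. This gives surjectivity in each application below. Fix $(a,z)$.

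*Condition (N1).* Full rank fails only for a null set of $\theta$. Linearly dependent pairs of vectors in $\mathbb R^n$ form a finite union of manifolds of codimension at least $n-1>d$. Apply transversality to $(\nabla u(a,z),\nabla u(a,z'))$, with $z'\in\mathcal Z^+\setminus\{z\}$. For almost every $\theta$, no such pair is dependent.

*Condition (N3).* Let $b$ range over $\mathcal A\setminus\{a\}$. Failure of full rank at $(b,z)$ has codimension at least $n-d$. The equation $u(b,z)=u(a,z)$ adds one. The resulting set has dimension at most $d-1$.

Next let $(b,z')$ vary, with $b\ne a$ and $z'\ne z$. The equation $j_{z'}(b)=j_z(b)$ has codimension $n-1+n(n-1)/2\ge n$, and membership in $\Gamma$ adds one. This set also has dimension at most $d-1$.

The point $a$ is distinguishing by (N1). So the non-distinguishing points of $\Gamma$ lie in smooth images of manifolds of dimension at most $d-1\le\dim\Gamma-2$. When $u$ is regular, $\Gamma$ is a connected manifold, and paths in it can be perturbed to avoid these images. This gives (N3).

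*Condition (N2).* Put $s=d(d+1)/2$. Consider perturbations of the form

$$(b,z')\mapsto\tfrac12(z'-z)^\top Y(b)(z'-z),$$

where $Y$ is a symmetric matrix of polynomials of degree at most $s+1$. These have degree at most $s+3\le d^2+8$. They leave $\Lambda$ and the rank condition unchanged, and they add $Y$ to $K(\cdot,z)$.

Fix the component of $\theta$ in a complementary subspace, and suppose that full rank holds. Since $\dim\Lambda=n-1-d\ge1$, there is a curve $b(t)$ in $\Lambda$ with $b(0)=a$ and $b'(0)\ne0$. Write

$$K(b(t),z)-K(a,z)=\sum_{k=1}^{s+1}t^kK_k+O(t^{s+2}).$$

The map $Y\mapsto(K_1,\dots,K_{s+1})$ is affine and onto. The coefficient of $t^k$ in the determinant of (N2) is

$$-\operatorname{tr}(K_kS)+\text{a polynomial in }S,K_1,\dots,K_{k-1}.$$

For $S\ne0$, the vanishing of these coefficients imposes $s+1$ independent equations on $(S,K_1,\dots,K_{s+1})$. The matrix $S$ has only $s$ coordinates, so the projection of the solution set to $(K_1,\dots,K_{s+1})$ is null. Thus, for almost every $\theta$, no $S\neq0$ makes the determinant equal $1$ through order $s+1$ on $\Lambda$ at $a$. This implies (N2).

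Consider the triples $(\theta,a,z)$ at which one of the transversality statements, or this finite-order statement, fails. They form a finite union of projections of locally closed sets, so the set is $\sigma$-compact. Its section at every $(a,z)$ is null. Fubini's theorem proves Proposition 3.4, and Theorem 3.1 follows from Theorem 3.3. ∎

### A.4 Proof of Proposition 3.6

**(a)** Let $g$ be the density of $\mu$ on the ball $Z_1$. Choose $(a_0,z_0)$ satisfying (N1) with $z_0\in Z_1$. Choose $\psi(z,\ell)\in C_c^\infty(Z_1\times\mathbb R)$ with $\partial_\ell\psi\ne0$ at $(z_0,u(a_0,z_0))$. For small $\epsilon>0$, the vector fields

$$\big(\pm\epsilon\,\partial_\ell\psi\;e_1,\ \ g\mp\epsilon\,\partial_{z_1}\psi\big)$$

are divergence-free and have positive $\ell$-component. Their flow lines are graphs $z=\gamma(\ell)$ with $|\gamma'|=O(\epsilon)$. Outside $Z_1$, use constant curves. Choose the sign uniformly, and draw $\gamma(-\infty)$ from $\mu$.

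Define $v(a)$ as the solution $\ell$ of $\ell=u(a,\gamma(\ell))$. For small $\epsilon$, the solution is unique and smooth, and its gradient is a positive multiple of $\nabla u(a,\gamma(v(a)))$. Equation (1) holds with $z=\gamma(v(a))$. In particular, this defines a regular population $Q$.

By conservation of flux, the density of $\gamma(v(a))$ on $Z_1$, given the sign, is the flux through the graph $\ell=u(a,z)$:

$$g\mp\epsilon\,\big(\partial_{z_1}\psi+\partial_\ell\psi\,\partial_{z_1}u\big).$$

Averaging over the sign gives $g$. So $\gamma(v(a))\sim\mu$ for every $a$, and $p_Q=p_P$.

With positive probability, $\gamma(v(\cdot))$ is close to $z_0$ and nonconstant near $a_0$. There, by (N1), the direction $\nu_v$ determines the context. Hence $v$ does not induce the order of any single $u_z$.

**(b)** Fix $a$ as at the start of Step 4, and define $z$ from $\nu_v(a)$ as there. Take $b,b'$ that are almost surely not tied under either population. Multiply the expansion $J_+=F(\nabla v)+O(t)$ from Lemma A.1 by $\mathbf 1\{v(b)>v(b')\}$ and take expectations. It follows that the measures

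$$E\mapsto\Pr\{\nu_v(a)\in E,\ v(b)>v(b')\}$$

have the same odd part under $P$ and $Q$. Both are dominated by $\pi_a^P$, which is singular to its reflection, so they are equal.

Under $P$, the conditional probability of $v(b)>v(b')$ given $\nu_v(a)$ is $\mathbf 1\{u(b,z)>u(b',z)\}$. The same therefore holds under $Q$. Using a countable dense set of pairs $(b,b')$ and the absence of local extrema, we conclude that $v$ and $u_z$ almost surely induce the same order. ∎

### A.5 Proof of Theorem 4.1

Choose a compact set containing both members of a sampled pair with probability at least $1-\eta$. Take an $\epsilon$-net $v_1,\dots,v_J$ of $\mathcal V$ in the uniform norm on this set. If $v$ is within $\epsilon$ of $v_j$, their comparisons there differ only when $|v_j(a)-v_j(b)|\le2\epsilon$. The uniform derivative bounds show that this set of pairs has volume $O(\epsilon)$. Its probability is therefore at most some $\beta(\epsilon)$ that tends to zero with $\epsilon$.

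By the maximal inequality for finite classes, the comparison functions of members of $\mathcal V$ have expected Rademacher complexity

$$O\Big(\eta+\beta(\epsilon)+\sqrt{\log(2J)/N}\Big).$$

Taking mixtures does not increase this complexity. The squared loss is Lipschitz on $[0,1]$, and its excess risk is $\|p_Q-p_P\|_2^2$ under the sampling distribution. Symmetrization and contraction give

$$\mathbb E\,\|p_{\hat Q_N}-p_P\|_2^2=O\Big(\eta+\beta(\epsilon)+\sqrt{\log(2J)/N}\Big).\tag{14}$$

Letting $N\to\infty$, then $\epsilon\to0$, and then $\eta\to0$ shows that the left side tends to zero.

Now take any sequence $Q_k$ on $\mathcal V$ with $\|p_{Q_k}-p_P\|_2\to0$, and any weak limit point $Q$. Level sets are null, so almost every pair is $Q$-almost surely untied. It follows that $p_Q=p_P$ almost everywhere, and Corollary 3.5 gives $\mathcal D_Q(a)=\mathcal D_P(a)$.

The map $v\mapsto R_v(a)$ is continuous on $\mathcal V$ by dominated convergence. Compactness therefore gives $W_1(\mathcal D_{Q_k}(a),\mathcal D_P(a))\to0$. Combining this with (14) and the bound $W_1\le1$ proves the theorem. ∎

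### A.6 Proof of Theorem 4.2

In (14) we may now take $\eta=0$, $\beta(\epsilon)=O(\epsilon)$ and $\log J=O(\epsilon^{-n})$. The resulting bound is $O(N^{-1/(n+2)})$. By Jensen's inequality, it suffices to prove

$$W_1\big(\mathcal D_Q(a),\mathcal D_P(a)\big)=O(\delta^{c}),\qquad\delta=\int_{B'\times B'}|p_Q-p_P|,$$

uniformly over $Q$ on $\mathcal V$. We may assume that $\delta$ is close to zero.

Call a quantity *small* if it is $O(\delta^c)$ for some $c=c(n)>0$. We use the interpolation inequality on a ball: a function with small $L^1$ norm and bounded $C^{k+1}$ norm has small $C^k$ norm. By Markov's inequality, a small expected $L^1$ norm gives the same conclusion outside an event of small probability. We discard finitely many such events below.

*Directions.* By (N1), the map $(b,z)\mapsto(b,\nu_z(b))$ embeds a neighborhood of $B\times\mathcal Z$. Let $\mathcal S$ be its image and $\mathcal C_B$ the image of $B\times\mathcal Z$. Choose a neighborhood $\mathcal O$ of $\mathcal C_B$ whose closure is disjoint from its reflection and on which the context coordinate extends smoothly to a map $\zeta(b,\nu)$.

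Choose finitely many functions $f$ as in Step 2, supported in $\mathcal O$, whose $w$-gradients span $T_0$ on $\mathcal S$ near $\mathcal C_B$. Put $e(b,\nu)=\nu-\nu_{\zeta(b,\nu)}(b)$. Let $0\le\chi\le1$ be a cutoff equal to $1$ on $\mathcal C_B$. Take its support close enough to $\mathcal C_B$ that $|e|\le1$ there and that freeness and the spanning property hold at $(b,\zeta(b,\nu))$.

Let $F$ be $\chi\cdot(1-|e|^2)$ minus its reflection. Then $F=1$ under $P$. Also $1-F\ge|e|^2$ on the support of $\chi$, and $1-F\ge1$ elsewhere. Lemma A.1 and interpolation show that $1-F$ is uniformly small on $B$, outside an event of small $Q$-probability. For the remaining $v$, the function $\zeta(b)=\zeta(b,\nu_v(b))$ is defined on all of $B$, and $\nu_v(b)-\nu_{\zeta(b)}(b)$ is small in $C^2(B)$. Each $f(b,\nabla v(b))$ is then small in $C^2(B)$ as well.

Any $h$ of degree $0$ agrees on $\mathcal O$ with an odd function. So $(\mathbb E_Q-\mathbb E_P)h$ is small in $C^2(B)$, with a constant proportional to a fixed $C^m$ norm of $h$. Apply this to $\chi\cdot(g\circ\zeta)$, where $g$ is a $1$-Lipschitz function mollified at scale $r$. The Wasserstein distance between $\mu$ and the distribution of $\zeta(a)$ is then $O(r+r^{-m}\delta^c)$, which is small for a suitable $r$. We can thus couple $v$ with $z\sim\mu$ so that $|\zeta(a)-z|$ is small outside an event of small probability.

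*Curvatures.* The algebra in (5)–(8) used only the vanishing of $f(b,\nabla v(b))$ and of its first two total derivatives. These are now small. Each equality of expectations used there now holds up to a small error in $L^1(B)$. In place of (9), we obtain that $\int_B\mathbb E_Q(\tau-h_0)^2$ is small. Outside another event of small probability, $\tau-h_0$ is uniformly small for every chosen $f$.

Equation (10) now holds up to a small error, with $\lambda=|\nabla v|/|\nabla u|$. Hence the antisymmetric part of $M\,D\zeta$ on $T$ is small, and so is each $\operatorname{tr}(WM\,D\zeta)$. These are linear functions of $D\zeta|_T$. If they all vanished, (11), (12) and freeness would force $D\zeta|_T=0$. This linear map is therefore injective, and uniformly so by compactness. It follows that $D\zeta|_T$ is small throughout $B$.

*Contour sets.* Follow a path of length at most $L$ from $a$ within $B\cap\{v=v(a)\}$. Its unit tangent is within a small distance of $T$, so $\zeta$ stays within a small distance of $z$. The derivative of $u_z$ along the path is then small. Thus, for a small $\eta$,

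$$B\cap\{v=v(a)\}\subseteq\{|u_z-u_z(a)|\le\eta\}.$$

The set $B\cap\{u_z>u_z(a)+\eta\}$ is connected. Otherwise two of its components would both meet a level set slightly above the threshold, contradicting assumption 2. So $v-v(a)$ has constant sign on this set. The sign is positive, as is seen at $a+C\eta\,\nu_v(a)$ for a large constant $C$. Likewise, $v<v(a)$ on $B\cap\{u_z<u_z(a)-\eta\}$.

The region between these two sets has $\rho$-measure $O(\eta)$. Therefore $|R_v(a)-R_{u_z}(a)|$ is small outside an event of small probability, which gives the required Wasserstein bound. ∎

### A.7 Level sets in small balls

Consider a compact family of smooth functions whose gradients do not vanish at $a_0$. For each member, use orthogonal coordinates $(x,y)$ centered at $a_0$, with $y$ along its gradient. For small $r$, a level set meeting the ball of radius $r$ is locally a graph $y=\varphi(x)$ over $|x|\le r$. Here $|\varphi|=O(r)$, and the first two derivatives of $\varphi$ are uniformly bounded.

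The function $|x|^2+\varphi(x)^2$ is therefore convex for small $r$. The part of the level set inside the ball is thus a graph of bounded slope over a convex set. This gives both connectedness and assumption 2 of Theorem 4.2. In particular, if $\nabla u_0(a_0,z)\ne0$ for all $z\in\mathcal Z$ and $\mathcal A$ is a small enough ball about $a_0$, then $u_0+\theta$ is regular for all sufficiently small $\theta$.
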